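\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\Lm}{\Lambda}
\newcommand{\Dt}{\Delta}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\coker}{coker}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\begin{document}

\title[Optimal degrees of Lagrange multiplier expressions]
{Optimal degrees of Lagrange multiplier expressions and the order of tightness in matrix polynomial optimization}
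\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lagrange multiplier expressions give a Moment-SOS hierarchy with finite convergence for matrix polynomial optimization. The degree of these expressions and the order at which convergence occurs have been left open. For a generic $m$-by-$m$ constraint of degree $d\ge2$ in $n>m(m-1)/2$ variables, we show that the left inverse producing the expressions has minimal degree exactly $dm(m+1)/2+(n-1)(d-2)-1$, and that no other rational formula in the data gives expressions of lower degree. We also find the exact degree for linear matrix inequalities in this range, for $n\le 3$, and for nonlinear scalar constraints. In the remaining range we give two-sided bounds. We then prove that the hierarchy is tight at an explicit order, with flat truncation and without the Archimedean condition, whenever the data are regular at infinity. For quadratic problems, this order does not depend on the number of variables.
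\end{abstract}

\maketitle

\section{Introduction}

We study the matrix polynomial optimization problem
\begin{equation}\label{mpo}
\left\{\begin{array}{rl}
\min\limits_{x\in\R^n}& f(x)\\
\mathit{s.t.}& G(x)=\diag\big(G_1(x),\dots,G_s(x)\big)\succeq0.
\end{array}\right.
\end{equation}
Here $f$ has degree $e\ge1$, and $G_j$ is a symmetric $m_j$-by-$m_j$ matrix polynomial of degree $d_j\ge1$. The blocks are ordered so that $d:=d_1$ is the largest degree. We write $K$ for the feasible set and $f_{\min}$ for the optimal value. The two main cases are a single matrix constraint ($s=1$, $m:=m_1$) and scalar constraints (all $m_j=1$).

The Moment-SOS hierarchy \cite{Las01} and its matrix version \cite{HL06,SH06} need not have finite convergence. Adding optimality conditions can restore it \cite{NDS06}. For scalar constraints, Nie \cite{Nie19} does this without new variables, by writing the Lagrange multipliers as polynomials in $x$. Huang, Nie, Wang and Xie \cite{HNWX} extend the method to matrix constraints. Under nondegeneracy and an Archimedean condition, they prove that the strengthened relaxations are tight for all sufficiently large orders.

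The cost of this method depends on two numbers. The first is the degree of the multiplier expression, which fixes the order where the hierarchy starts. A bound for polyhedra is given in \cite[Section~4]{Nie19}, where the nonlinear case is left open. For matrix constraints, the minimal degree is posed as an open question in \cite[Example~3.4]{HNWX} and explored numerically. The second number is the order where the hierarchy becomes tight. Neither paper bounds it.

Related bounds are known in other settings. Hua and Qu \cite{HQ} bound the order of tightness for $n$ equations in $n$ variables without solutions at infinity, which covers the gradient relaxations of \cite{NDS06}. Spaenlehauer \cite{Spa14} uses the Eagon--Northcott complex to compute the degree of regularity of critical ideals for generic equality constraints. Much larger bounds for Fritz John relaxations are given in \cite{Mai}. These works do not treat multiplier expressions or the matrix equation $G(x)\Lm=0$, which imposes $m^2$ equations on $m(m+1)/2$ unknowns.

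\subsection*{Contributions}
For a symmetric matrix $\Lm$ with the block structure of $G$, let $\nabla G(x)^*[\Lm]$ be the vector with entries $\tr(\partial_{x_i}G(x)\,\Lm)$. A \emph{critical pair} is a complex solution $(x,\Lm)$ of
\begin{equation}\label{crit}
\nabla f(x)-\nabla G(x)^*[\Lm]=0,\qquad G(x)\Lm=0 .
\end{equation}
A \emph{KKT pair} is a real critical pair with $G(x)\succeq0$ and $\Lm\succeq0$. A \emph{multiplier expression} is a real symmetric matrix polynomial $\Theta$, with the same block structure, such that $\Theta(x)=\Lm$ at all KKT pairs.

Let $P(x)$ be the matrix of the linear map $\Lm\mapsto(\nabla G(x)^*[\Lm],\,G(x)\Lm)$. The method of \cite{HNWX,Nie19} finds a matrix polynomial $L$ with
\begin{equation}\label{LP}
L(x)P(x)=I
\end{equation}
and obtains $\Theta$ by applying $L$ to $(\nabla f,0)$. Let $\ell(G)$ be the minimal degree of $L$ in \eqref{LP}. Our main results are as follows.

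\begin{itemize}
\item[i)] For a generic single matrix constraint, let $r$ be the largest integer with $r\le m$ and $\binom r2<n$. We prove that
\begin{equation}\label{formula}
\ell(G)\ \ge\ \max\Big\{0,\ d\Big(rm-\binom r2\Big)+(n-1)(d-2)-1\Big\},
\end{equation}
with equality if $n>\binom m2$ or $n\le3$. For $4\le n\le\binom m2$ we prove upper bounds, but not equality. For generic scalar constraints with $d\ge2$, we prove
\[
\ell(G)=d_1+\dots+d_s+(n-1)(d-2)-1 .
\]

\item[ii)] The lower bound is not caused by the use of \eqref{LP}. We prove a corresponding bound for every formula for $\Theta$ that is rational in the coefficients of $f$ and $G$.

\item[iii)] We prove that the strengthened hierarchy is tight at an explicit order, and that all feasible moment sequences then have a flat truncation. Besides nondegeneracy and attainment of the minimum, we only assume a generic condition on the leading forms. For quadratic data, the order $3m(m+1)/2+2$ suffices for every $n$.

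\item[iv)] For a generic single matrix constraint with $d\ge\max\{e,2\}$ and $n>\binom m2$, the hierarchy is tight at three times its starting order. So the order in iii) is optimal up to a factor of three.
\end{itemize}

Both the upper and the lower bounds come from a square subsystem of \eqref{crit}, which keeps only the upper triangular part of $G(x)\Lm$. This subsystem has extraneous solutions. We remove them from its Euler--Jacobi relation by an explicit product of principal minors of $G(x)$ and $\Lm$. The sizes of these minors produce the integer $r$ in \eqref{formula}.

Section~\ref{sc:pre} collects the notation and tools. Section~\ref{sc:deg} gives the degree bounds, and Section~\ref{sc:tight} gives the order of tightness. The lower bound is proved in Section~\ref{sc:low}. Section~\ref{sc:few} treats large matrices in few variables. Section~\ref{sc:con} discusses what remains open.

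\section{Preliminaries}\label{sc:pre}

\noindent{\bf Notation.}
Put $\Dt(k)=k(k+1)/2$ and
\[
\nu=\sum_{j=1}^s\Dt(m_j),\qquad \sigma=\sum_{j=1}^s d_j\Dt(m_j).
\]
Let $\bS\cong\C^\nu$ be the space of complex symmetric matrices $\Lm=\diag(\Lm_1,\dots,\Lm_s)$ with block sizes $m_j$. Orthogonality in $\bS$ refers to the bilinear form $\tr(X\Lm)$. The space of real polynomials of degree at most $t$ is $\R[x]_t$. The homogenizations $f^h,G^h$ use a new variable $x_0$ and the degrees $e,d_1,\dots,d_s$. Setting $x_0=0$ gives the leading forms $f^\infty,G^\infty$. Gradients are always taken in $x_1,\dots,x_n$.

The \emph{data} are the coefficients of $f$ and $G$. A property is \emph{generic} if it holds on a nonempty Zariski open set of complex data. It then holds for almost all real data.

\subsection{Regularity}
Following \cite{HNWX}, $G$ is \emph{nondegenerate} at $x\in\C^n$ if no nonzero $\Lm\in\bS$ satisfies $\nabla G(x)^*[\Lm]=0$ and $G(x)\Lm=0$.

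\begin{defi}\label{df:reg}
The constraint $G$ is \emph{regular} if it is nondegenerate on $\C^n$ and $G^\infty$ is nondegenerate on $\C^n\setminus\{0\}$. The pair $(f,G)$ is \emph{regular} if, in addition, $(f^\infty,G^\infty)$ has no critical pair with $x\ne0$.
\end{defi}

Regularity is generic, by Lemma~\ref{lm:strong}. If $G$ is regular, every minimizer of \eqref{mpo} belongs to a KKT pair; see \cite[Section~2.1]{HNWX}.

We will often use \emph{parametric transversality}, a consequence of the algebraic Sard theorem. If a morphism $\Phi:T\times X\to X'$ of smooth complex varieties is transversal to a smooth locally closed subvariety $O\subseteq X'$, then so is $\Phi(t,\cdot)$ for generic $t\in T$.

\subsection{The Buchsbaum--Rim complex}

\begin{lem}\label{lm:BR}
Let $S$ be a polynomial ring in $k$ variables over $\R$ or $\C$. Let $\varphi:F_1\to F_0$ be a degree preserving map of graded free $S$-modules, where $F_0$ has a basis of degrees $a_1,\dots,a_p$ and $F_1$ has a basis of degrees $b_1,\dots,b_{p+k-1}$. Suppose $\varphi(\xi)$ is surjective for all $0\ne\xi\in\C^k$.
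\begin{itemize}
\item[(i)] If $k\ge2$, then $\coker\varphi$ vanishes in all degrees greater than
\[
\textstyle\sum_i b_i-\sum_i a_i-(k-2)\min_i a_i-k .
\]
If $k=1$, it vanishes in all degrees greater than $\max_i b_i-1$.
\item[(ii)] If a degree preserving map $\tilde\varphi$ over $S[x_0]$ reduces to $\varphi$ at $x_0=0$, then multiplication by $x_0$ is injective on $\coker\tilde\varphi$.
\end{itemize}
\end{lem}

\begin{proof}
The ideal of maximal minors of $\varphi$ has depth at least $k$. So the Buchsbaum--Rim complex $C(\varphi)$ is a free resolution of $\coker\varphi$ of length $k$ \cite[Theorem~A2.10]{Eis}. Its last term is $F_1$ if $k=1$, and otherwise it is
\[
\textstyle\bigwedge^{p+k-1}F_1\otimes\bigwedge^pF_0^*\otimes(\operatorname{Sym}^{k-2}F_0)^*.
\]
The top degree part of a module of finite length lies in its socle. The socle is the $k$th Tor with the residue field, with degrees lowered by $k$. This proves (i). For (ii), the quotient $C(\tilde\varphi)/x_0C(\tilde\varphi)$ is $C(\varphi)$. In the long exact homology sequence, $H_1(C(\varphi))=0$ maps onto the kernel of $x_0$ on $\coker\tilde\varphi$.
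\end{proof}

\subsection{Residues}\label{ss:res}
Let $p$ be an isolated common zero of holomorphic functions $E_1,\dots,E_N$ of $w\in\C^N$. We use the following properties of the local residue of $a\,dw/(E_1\cdots E_N)$ at $p$; see \cite[Section~5.1]{GH}.
\begin{itemize}
\item It is zero if $a$ lies in the local ideal $(E_1,\dots,E_N)$. At a simple zero, it equals $a(p)/\det(\partial E/\partial w)(p)$.
\item If $a$ and $E$ depend holomorphically on parameters, the sum of the residues at the zeros near $p$ is continuous in the parameters.
\item On a compact complex $N$-fold, let $N$ effective divisors have finite intersection. If the polar divisor of a meromorphic $N$-form is bounded by their sum, then its residues add up to zero.
\end{itemize}

\section{Degrees of Lagrange multiplier expressions}\label{sc:deg}

\subsection{A square KKT system}
For $X,\Lm\in\bS$, let $U(X,\Lm)\in\C^\nu$ list the entries on or above the diagonal in the blocks of $X\Lm$. The invertible block diagonal lower triangular matrices act on $\bS$ by $X\mapsto AXA^T$. This action has finitely many orbits \cite{BC12}, and the word \emph{orbit} will always refer to it. Damon and Pike \cite{DP15} use the same action to study matrix singularities.

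The tangent space of the orbit at $X$ consists of the matrices $AX+XA^T$ with $A$ block diagonal and lower triangular. So $\Lm$ is orthogonal to it if and only if $U(X,\Lm)=0$. Consider the $n+\nu$ polynomials
\begin{equation}\label{E}
E=\big(\lambda_0\nabla f^h-(\nabla G^h)^*[\Lm],\ \ U(G^h,\Lm)\big).
\end{equation}
By a \emph{zero} of $E$ we mean a solution with $(x_0,x)\ne0$ and $(\lambda_0,\Lm)\ne0$. We call $G$ \emph{strongly regular} if $E$ has no zero with $\lambda_0=0$. We call $(f,G)$ \emph{strongly regular} if $E$ has no zero with $\lambda_0x_0=0$. Each of these conditions implies the corresponding one in Definition~\ref{df:reg}.

\begin{lem}\label{lm:strong}
Generic data are strongly regular. If $G$ or $(f,G)$ is regular, then it becomes strongly regular when $G$ is replaced by $AGA^T$, for a generic real block diagonal matrix $A$.
\end{lem}

\begin{proof}
The constraint $G$ is strongly regular exactly when the maps $G$ on $\C^n$ and $G^\infty$ on $\C^n\setminus\{0\}$ are transversal to all orbits $O$. Every $x\ne0$ can be scaled so that $f^\infty(x)\in\{0,1\}$. Hence $E$ has no zero with $x_0=0$ exactly when $(f^\infty,G^\infty)$ is transversal to all sets $\{0\}\times O$ and $\{1\}\times O$ on $\C^n\setminus\{0\}$.

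With the data as parameters, these three maps are submersions. Parametric transversality gives the first claim.

Next consider $(A,x)\mapsto AG(x)A^T$, with $A$ invertible and block diagonal. A matrix $\Lm$ is orthogonal to the image of its differential if and only if $\Lm'=A^T\Lm A$ satisfies $G(x)\Lm'=0$ and $\nabla G(x)^*[\Lm']=0$. So this map is a submersion when $G$ is regular. In the same way, regularity makes $AG^\infty(x)A^T$ and $(f^\infty(x),AG^\infty(x)A^T)$ submersions for $x\ne0$. Parametric transversality gives the second claim.
\end{proof}

This congruence changes the entries of $\Lm$ and of $G\Lm$ by constant invertible linear maps. In particular, it preserves $\ell(G)$.

\subsection{Upper and lower bounds}
Define
\[
\ell^+=\sigma+(n-1)(d-2)-1 .
\]

\begin{theorem}\label{th:up}
If $G$ is regular, then $\ell(G)\le\max\{\ell^+,0\}$.
\end{theorem}

\begin{proof}
We may assume that $G$ is strongly regular. Let $F_0$ be the free $\R[x_0,x]$-module on the $\nu$ entries of $\Lm$, where the entries of $\Lm_j$ have degree $-d_j$. Let $M$ be its quotient by the $n$ entries of $(\nabla G^h)^*[\Lm]$, which have degree $-1$, and the $\nu$ entries of $U(G^h,\Lm)$, which have degree $0$.

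Lemma~\ref{lm:BR}(i) applies with $k=n+1$. Its bound is $-n+\sigma+(n-1)d-(n+1)=\ell^+-2$, so
\begin{equation}\label{Mvan}
M_t=0\qquad\text{for all } t\ge\ell^+-1 .
\end{equation}
Take $t=\max\{\ell^+,0\}-1$. Every entry of $x_0^{t+d_j}\Lm_j$ is a combination of the relations, with coefficients of degree at most $t+1$. Setting $x_0=1$ gives \eqref{LP}.
\end{proof}

Call $r=(r_1,\dots,r_s)$ \emph{admissible} if $1\le r_j\le m_j$ and $c(r):=\sum_j\binom{r_j}2\le n-1$. Define
\[
\ell_r=\sum_{j=1}^s d_jr_jm_j-d\,c(r)+(n-1)(d-2)-1,\qquad
\ell^-=\max_{r\text{ admissible}}\ell_r .
\]
For $s=1$, the maximum is attained at the largest admissible $r$, and $\max\{\ell^-,0\}$ is the right side of \eqref{formula}.

Let $\theta(f,G)$ be the minimal degree of a matrix polynomial that equals $\Lm$ at every critical pair. The construction by \eqref{LP} shows that
\begin{equation}\label{thl}
\theta(f,G)\le\ell(G)+e-1 .
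\end{equation}

\begin{theorem}\label{th:low}
Assume that
\begin{equation}\label{H}
d\ge2,\qquad\text{or}\qquad s=1\ \text{ and }\ n\le\nu-2 .
\end{equation}
\begin{itemize}
\item[(i)] For generic data, $\theta(f,G)\ge\ell^-+e-1$ and $\ell(G)\ge\ell^-$.
\item[(ii)] Let $\Theta$ be a matrix polynomial in $x$ whose coefficients are rational functions of the data. If $\Theta$ is a multiplier expression for generic real data, then its degree in $x$ is at least $\ell^-+e-1$.
\end{itemize}
\end{theorem}

The proof is given in Section~\ref{sc:low}. Taking $r_j=m_j$ shows that $\ell^-=\ell^+$ under the condition
\begin{equation}\label{C}
n>\sum_{j=1}^s\binom{m_j}2,\qquad\text{and}\qquad d_j=d\ \text{ whenever } m_j\ge2 .
\end{equation}
Scalar constraints always satisfy \eqref{C}. When $m$ is large compared with $n$, Theorem~\ref{th:up} can be improved as follows. The proof is in Section~\ref{sc:few}.

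\begin{prop}\label{pr:few}
Let $s=1$ and let $G$ be regular. Then $\ell(G)\le2md(n+1)^2$. If $n\le3$, then $\ell(G)\le\max\{\ell^-,0\}$.
\end{prop}

\begin{cor}\label{co:exact}
For generic data, the following hold.
\begin{itemize}
\item[(i)] Under \eqref{H} and \eqref{C}, $\ell(G)=\ell^+$ and $\theta(f,G)=\ell^++e-1$.
\item[(ii)] If $s=1$, then \eqref{formula} holds, with equality when $n>\binom m2$ or $n\le3$.
\end{itemize}
\end{cor}

\begin{proof}
Under \eqref{H}, combine the three preceding results with \eqref{thl}. The remaining case of (ii) is $d=1$ and $n\ge\nu-1$, where $\ell^-=\ell^+=\nu-n$. We only have to exclude a constant $L$ when $n=\nu-1$.

In that case $n\ge2$. Write $G=A_0+\sum_i x_iA_i$. A constant $L$ would express every symmetric matrix as $\sum_i a_iA_i+BG(x)+G(x)B^T$, with $a_i$ and $B$ constant. Then $BA_i+A_iB^T=0$ for $i\ge1$. Over $\C$, generic $A_1,A_2$ are simultaneously congruent to the identity and a diagonal matrix with distinct entries, and this forces $B=0$. So $A_1,\dots,A_n$ span $\bS$, contradicting $n<\nu$.
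\end{proof}

\begin{example}
Let $s=1$ and $n>\binom m2$. The generic value of $\ell(G)$ is $\max\{\Dt(m)-n,0\}$ for $d=1$, and $m^2+m-1$ for $d=2$.

Table~\ref{tb} compares our values with those found numerically for random instances in \cite[Table~3.1]{HNWX}. In exact arithmetic, a single value occurs with probability one. Several of the numerical values lie below the proved lower bounds, presumably because \eqref{LP} was solved only up to a tolerance.
\end{example}

\begin{table}[htb]
\centering
\caption{The generic minimal degree of $L(x)$}\label{tb}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$(m,n,d)$&(3,2,1)&(3,3,1)&(3,4,1)&(3,5,1)&(4,5,1)\\ \hline
numerical&1, 2&1, 2&2, 3&1&3\\
proved&3&2&2&1&4 or 5\\ \hline\hline
$(m,n,d)$&(4,6,1)&(4,8,1)&(4,9,1)&(5,12,1)&(5,14,1)\\ \hline
numerical&3&2&1&2&1\\
proved&3 or 4&2&1&3&1\\ \hline\hline
$(m,n,d)$&(6,20,1)&(2,3,2)&(2,4,2)&(2,6,2)&(3,2,2)\\ \hline
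numerical&1, 2&3, 4&4&4, 5&5, 6, 7\\
proved&1&5&5&5&9\\ \hline
\end{tabular}
\end{table}

\begin{example}
The condition on $G^\infty$ cannot be omitted from Theorem~\ref{th:up}. For $k\ge2$, take the Masser--Philippon polynomials (see \cite{Bro87})
\[
p_1=x_1^2,\qquad p_i=x_{i-1}-x_i^2\quad(1<i<k),\qquad p_k=1-x_{k-1}x_k .
\]
They have no common zero, so the scalar cubic $G=\sum_iy_ip_i(x)$ is nondegenerate on $\C^{2k}$. At $y=0$, \eqref{LP} becomes $1=\sum_ia_ip_i$. On the curve $x_i=t^{2^{k-1-i}}$ $(i<k)$, $x_k=1/t$, this gives $a_1=t^{-2^{k-1}}$. Hence $\ell(G)\ge2^{k-1}$.
\end{example}

\section{The order of tightness of the strengthened hierarchy}\label{sc:tight}

Let $\Theta$ be a multiplier expression, and put
\[
d_0=\max\big\{\lceil e/2\rceil,\ \lceil(d+\deg\Theta)/2\rceil\big\}.
\]
For $k\ge d_0$, consider the cone
\[
Q_k=\operatorname{Ideal}\big[G\Theta,\ \nabla f-\nabla G^*[\Theta]\big]_{2k}+\operatorname{QM}[G,\Theta]_{2k}.
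\]
Its elements are sums of terms of degree at most $2k$. Each term is a multiple of an entry of $G\Theta$ or $\nabla f-\nabla G^*[\Theta]$, a square, or of the form $v^TGv$ or $v^T\Theta v$ for a polynomial vector $v$. The strengthened relaxations of \cite{HNWX,Nie19} are
\begin{align}
f_{k,\mathrm{sos}}&=\sup\{\gamma:\ f-\gamma\in Q_k\},\label{sos}\\
f_{k,\mathrm{mom}}&=\inf\{\langle f,y\rangle:\ \langle1,y\rangle=1,\ \langle p,y\rangle\ge0\ \text{for all } p\in Q_k\}.\label{mom}
\end{align}
Here $y$ ranges over the linear functionals on $\R[x]_{2k}$. The moment matrix $M_t[y]$ represents the form $\langle pq,y\rangle$ on $\R[x]_t$. Define
\begin{equation}\label{rho}
\rho=\sigma+e-2+(n-1)(D-2),\qquad D=\max\{d,e\}.
\end{equation}

\begin{theorem}\label{th:tight}
Let $(f,G)$ be regular and suppose $f_{\min}$ is attained. Let $\Theta$ be any multiplier expression, and let
\[
k\ \ge\ d_0+\rho+\lceil d/2\rceil .
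\]
Then $f_{k,\mathrm{sos}}=f_{k,\mathrm{mom}}=f_{\min}$. Every feasible $y$ of \eqref{mom} satisfies
\begin{equation}\label{flat}
\rank M_{k-d_0}[y]=\rank M_\rho[y].
\end{equation}
Every optimal $y$ is given on $\R[x]_{2(k-d_0)}$ by a probability measure supported on finitely many minimizers of \eqref{mpo}.
\end{theorem}

\begin{cor}\label{co:tight}
Suppose $f_{\min}$ is attained.
\begin{itemize}
\item[(i)] Let $(f,G)$ be regular with $d,e\le2$, and let $\Theta$ come from an $L$ of minimal degree. Then the hierarchy is tight at order $3\nu+2$, for every $n$.
\item[(ii)] Assume \eqref{H}, \eqref{C} and $e\le d$. For generic data and every $\Theta$ obtained from \eqref{LP}, we have $d_0\ge(\rho+d)/2$, and the hierarchy is tight at order $3d_0$.
\end{itemize}
\end{cor}

\begin{proof}
In (i), $\rho\le2\nu$. Theorem~\ref{th:up} gives $\deg\Theta\le2\nu$, so $d_0\le\nu+1$. In (ii), Corollary~\ref{co:exact} gives $\deg\Theta\ge\ell^++e-1=\rho$, so $\rho+d\le2d_0$.
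\end{proof}

For a fixed matrix size, the relaxation in (i) has size polynomial in $n$. This parallels Barvinok's theorem \cite{Bar93} that systems with a fixed number of quadratic equations are tractable.

The proof of Theorem~\ref{th:tight} rests on the following lemma.

\begin{lem}\label{lm:nf}
If $(f,G)$ is regular, there is an ideal $I\subseteq\R[x]$ such that:
\begin{itemize}
\item[(i)] $\R[x]=I+\R[x]_\rho$;
\item[(ii)] every $p\in I\cap\R[x]_t$ is, identically in $(x,\Lm)$, a combination of the entries of $\nabla f-\nabla G^*[\Lm]$ and $G\Lm$ with coefficients in $\R[x]_t$.
\end{itemize}
\end{lem}

\begin{proof}
The claim is invariant under congruence, so we may assume that $(f,G)$ is strongly regular. Let $F$ be the free $\R[x]$-module on $1$ and the entries of $\Lm$. Let $F'$ be the submodule generated by the entries of $\nabla f-\nabla G^*[\Lm]$ and $U(G,\Lm)$. Put $I=F'\cap\R[x]$.

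Give the generator $1$ degree $0$ and the entries of $\Lm_j$ degree $e-d_j$. The generators of $F'$ homogenize to \eqref{E}, with $\lambda_0$ in place of $1$. Of these, $n$ have degree $e-1$ and $\nu$ have degree $e$. At $x_0=0$, they satisfy the hypothesis of Lemma~\ref{lm:BR} with $k=n$ and $p=\nu+1$. The bound in that lemma is
\[
n(e-1)+\sigma+(n-2)(D-e)-n=\rho-(D-e)
\]
if $n\ge2$, and $e-1$ if $n=1$. In both cases it is at most $\rho$. By cancelling leading parts, every element of $F$ is therefore congruent modulo $F'$ to one of degree at most $\rho$.

Since $\rho-e\ge\ell^+-1$, \eqref{Mvan} applies to the part of this element that is linear in $\Lm$. That part equals $a^T\nabla G^*[\Lm]+b^TU(G,\Lm)$ with $\deg a\le\rho-e+1$. It is congruent to $a^T\nabla f\in\R[x]_\rho$. This proves (i).

For (ii), homogenize $p$ to degree $t$. Some multiple of $\lambda_0p^h$ by a power of $x_0$ lies in the module generated by \eqref{E}. By Lemma~\ref{lm:BR}(ii), so does $\lambda_0p^h$. The coefficients have degrees $t-e+1$ and $t-e$, which are at most $t$.
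\end{proof}

The rest follows the square root argument for finite varieties in \cite{HQ,Lau07}.

\begin{proof}[Proof of Theorem~\ref{th:tight}]
A minimizer belongs to a KKT pair, so evaluation at it is feasible for \eqref{mom}. Thus $f_{k,\mathrm{sos}}\le f_{k,\mathrm{mom}}\le f_{\min}$. The ideal $I$ of Lemma~\ref{lm:nf} vanishes at this minimizer, so $\rho\ge0$.

Put $t=k-d_0$. Then $2t\ge2\rho+d$. Also $2t\ge e$, because $\rho\ge e-1$ when $D\ge2$. Substituting $\Lm=\Theta(x)$ in Lemma~\ref{lm:nf}(ii) gives
\begin{equation}\label{IinQ}
I\cap\R[x]_{2t}\subseteq Q_k\cap(-Q_k).
\end{equation}

The complex variety $V$ of $I$ is finite. For all but finitely many $\epsilon>0$, the polynomial $p=f-f_{\min}+\epsilon$ has no zero in $V$. At each real point $u\in V\setminus K$, choose a real vector $v_u$ with $p(u)-v_u^TG(u)v_u>0$. Let $v$ be a real polynomial vector that takes these values and vanishes at the other points of $V$.

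Then $p-v^TGv$ is positive at the real points of $V$ and nonzero at the others. The algebra $\R[x]/I$ is a product of local Artinian algebras with residue fields $\R$ or $\C$. By Hensel's lemma, $p-v^TGv\equiv w^2$ modulo $I$ for some $w\in\R[x]$. By Lemma~\ref{lm:nf}(i), we may take $v$ and $w$ of degree at most $\rho$. Hence
\[
p-v^TGv-w^2\in I\cap\R[x]_{2t},
\]
and $p\in Q_k$ by \eqref{IinQ}. Letting $\epsilon\to0$ proves tightness.

Now let $y$ be feasible. Every element of $\R[x]_t$ differs from an element of $\R[x]_\rho$ by one of $I\cap\R[x]_t$. The latter lies in the kernel of $M_t[y]$ by \eqref{IinQ}. This proves \eqref{flat}.

As $t>\rho$, the flat extension theorem \cite{CF05} represents $y$ on $\R[x]_{2t}$ by a probability measure with $\rank M_\rho[y]$ atoms. These atoms have Lagrange interpolation polynomials $q_i\in\R[x]_\rho$. The inequalities $\langle q_i^2\,a^TGa,y\rangle\ge0$, for constant vectors $a$, show that all atoms lie in $K$. If $\langle f,y\rangle=f_{\min}$, they are minimizers.
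\end{proof}

\section{Proof of the lower bound}\label{sc:low}

Assume \eqref{H} and fix an admissible $r$ with $\ell_r=\ell^-$. Let $z$ denote the last diagonal entry of $\Lm_1$. We prove Theorem~\ref{th:low} in three steps.

\begin{description}
\item[{\rm Step 1}] For generic data, we attach weights to the critical pairs so that every polynomial in $x$ of degree at most $\ell_r+e-2$ has weighted sum zero.
\item[{\rm Step 2}] We construct data with exactly one degenerate point.
\item[{\rm Step 3}] We show that the weighted sum of $z$ tends to infinity near these data. So $z$ cannot agree with such a polynomial.
\end{description}

\subsection{Step 1: a relation among the critical pairs}
For symmetric $m$-by-$m$ matrices of variables $X,\Lm$, let $\delta_k(X)$ be the leading and $\delta_k'(\Lm)$ the trailing principal minor of size $k$. For $1\le a\le m$, put
\[
\eta_a(X,\Lm)=\delta_1(X)\cdots\delta_{m-a}(X)\cdot\delta'_1(\Lm)\cdots\delta'_{a-1}(\Lm).
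\]

\begin{lem}\label{lm:eta}
Every entry of $\eta_a(X,\Lm)\,X\Lm$ lies in the ideal generated by $U(X,\Lm)$.
\end{lem}

\begin{proof}
Work modulo this ideal, and let $Z$ be the product of $X\Lm$ with any polynomial. Then $Z$ is strictly lower triangular, and $ZX$ and $\Lm Z$ are symmetric.

Suppose the first $k$ rows of $Z$ vanish. Then so do the first $k$ rows of $ZX$, and hence its first $k$ columns. By Cramer's rule,
\begin{equation}\label{kill}
\text{$\delta_k(X)$ annihilates each row of $Z$ supported in the first $k$ columns.}
\end{equation}
Row $k+1$ is such a row, and the first row is zero. By induction, multiplication by $\delta_1\cdots\delta_{m-a-1}$ annihilates the first $m-a$ rows.

In the same way, if the last $k$ columns of $Z$ vanish, the symmetry of $\Lm Z$ shows that $\delta_k'(\Lm)$ annihilates column $m-k$. So $\delta'_1\cdots\delta'_{a-1}$ annihilates the last $a$ columns. This finishes the case $a=m$. Otherwise, after both multiplications every row is supported in the first $m-a$ columns, and \eqref{kill} applies with $k=m-a$.
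\end{proof}

For $q=(q_1,\dots,q_s)$ with $0\le q_j\le m_j$, let $X^q,\Lm^q\in\bS$ have the blocks $\diag(I_{m_j-q_j},0)$ and $\diag(0,I_{q_j})$. The subscripts $11$, $12$, $22$ will refer to this splitting of every block. The differential of $U$ at $(X^q,\Lm^q)$ sends $(X',\Lm')$ to
\begin{equation}\label{dU}
\big(\Lm'_{11},\ \ \Lm'_{12}+X'_{12},\ \ X'_{22}\big).
\end{equation}
In particular, it is surjective.

\begin{lem}\label{lm:simple}
For generic data, every critical pair is a simple zero of \eqref{E} in the chart $x_0=\lambda_0=1$. Moreover, the tuples $(f,G,x,\Lm)$ formed by real data and a KKT pair are Zariski dense among those formed by complex data and a critical pair.
\end{lem}

\begin{proof}
The set $Y=\{(X,\Lm)\in\bS^2:X\Lm=0\}$ is the union over $q$ of the irreducible sets $Y_q$ of pairs
\[
\big(A\diag(X_{11},0)A^T,\ A^{-T}\diag(0,\Lm_{22})A^{-1}\big),
\]
formed blockwise, with $A$ invertible and $X_{11},\Lm_{22}$ arbitrary. Each $Y_q$ contains $(X^q,\Lm^q)$. By \eqref{dU}, $\dim Y_q\le\nu$, and the subset $Y'\subseteq Y$ where $dU$ is not surjective has dimension less than $\nu$.

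On the space of all tuples $(f,G,x,\Lm)$, replace the constant term of $G$ by the coordinate $X=G(x)$. Replace the linear coefficients of $f$ by $g=\nabla f(x)-\nabla G(x)^*[\Lm]$. This is an invertible real polynomial change of coordinates, and $E$ becomes $(g,U(X,\Lm))$.

The set where $g=0$ and $(X,\Lm)\in Y'$ has smaller dimension than the space of data, so generic data avoid it. Wherever $dU$ is surjective, $E$ is a submersion. Parametric transversality gives the first claim.

Real $A$ and positive definite $X_{11},\Lm_{22}$ give a Zariski dense subset of $Y_q$. In the new coordinates, this proves the second claim.
\end{proof}

Assign the bidegrees
\[
\deg x_i=(1,0)\quad(0\le i\le n),\qquad \deg\lambda_0=(-e,1),\qquad \deg\Lm_j=(-d_j,1).
\]
Let $\mathcal P$ be the quotient of $(\C^{n+1}\setminus\{0\})\times(\C^{\nu+1}\setminus\{0\})$ by the corresponding action of $(\C^*)^2$. It is a $\mathbb P^\nu$-bundle over $\mathbb P^n$, of dimension $N=n+\nu$. Its open subset $x_0\lambda_0\ne0$ is the affine chart with coordinates $(x,\Lm)$.

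The polynomials $E_1,\dots,E_N$ in \eqref{E} have bidegrees $(-1,1)$ and $(0,1)$, with sum $(-n,n+\nu)$. The form $dx\,d\Lm$ extends to the Euler form of the toric variety $\mathcal P$. This form generates the canonical bundle twisted by the sum $(n+1-e-\sigma,\nu+1)$ of the bidegrees of the coordinates \cite{Cox96}. So if a polynomial $H$ has bidegree
\begin{equation}\label{bideg}
(\sigma+e-2n-1,\ n-1),
\end{equation}
then the polar divisor of $H\,dx\,d\Lm/(E_1\cdots E_N)$ on $\mathcal P$ is bounded by the divisor of $E_1\cdots E_N$. Put
\[
\eta=z^{\,n-1-c(r)}\prod_{j=1}^s\eta_{r_j}(G_j^h,\Lm_j).
\]
For generic data and a critical pair $p$, define the weight
\[
c_p=\eta(p)\Big/\det\frac{\partial E}{\partial(x,\Lm)}(p).
\]

\begin{lem}\label{lm:EJ}
For generic data and every polynomial $u(x,\Lm)$, the sum $\sum_pc_pu(p)$ over the critical pairs equals the sum of the residues of $u\eta\,dx\,d\Lm/(E_1\cdots E_N)$ at all zeros of $E$. This sum is zero if $u$ depends only on $x$ and $\deg u\le\ell_r+e-2$.
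\end{lem}

\begin{proof}
By Lemma~\ref{lm:strong}, the zeros of $E$ form a compact subvariety of the affine chart, so they are finite in number. At a zero with $G(x)\Lm\ne0$, some entry of $G\Lm$ is a local unit. By Lemma~\ref{lm:eta}, $\eta$ lies in the local ideal of $E$, so the residue vanishes. The other zeros are critical pairs, and they are simple. This proves the first claim.

The bidegree of $\eta$ is
\[
\Big(\sum_jd_j\Big(\Dt(m_j-r_j)-\binom{r_j}2\Big)-d\big(n-1-c(r)\big),\ \ n-1\Big).
\]
We have $\Dt(m_j-r_j)-\binom{r_j}2+r_jm_j=\Dt(m_j)$. So if $u(x)$ is homogenized to degree $\ell_r+e-2$, then $u^h\eta$ has bidegree \eqref{bideg}. The residue theorem gives the second claim.
\end{proof}

\subsection{Step 2: data with one degenerate point}
We first choose $q$ such that
\begin{equation}\label{q}
r_j-1\le q_j\le r_j,\qquad q_1\ge1,\qquad \mu:=\sum_j\Dt(q_j)\le n .
\end{equation}
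If $d\ge2$, take $q_1=\max\{1,r_1-1\}$ and $q_j=r_j-1$ for $j>1$. Then $\mu\le c(r)+1\le n$.

If $d=1$, then $s=1$, $n\le\nu-2$, and $r$ is the largest admissible integer. In this case we also require
\begin{equation}\label{q2}
n+1\le\Dt(q)+q(m-q).
\end{equation}
If $\Dt(r)\le n$, then $r<m$, and the maximality of $r$ gives $n=\Dt(r)$. So $q=r$ works. If $\Dt(r)>n$, then $r\ge2$ and we take $q=r-1$. The right side of \eqref{q2} is then at least $\Dt(r-1)+2(r-1)\ge\Dt(r)$ for $r<m$, and it equals $\nu-1$ for $r=m$. So \eqref{q2} holds in all cases.

Let $p^*\in\mathcal P$ be the point with $(x_0,x)=(1,0)$ and $(\lambda_0,\Lm)=(0,\Lm^q)$.

\begin{lem}\label{lm:deg}
There are complex data $(f,G)$ such that:
\begin{itemize}
\item[(i)] $p^*$ is the only zero of $E$ with $\lambda_0=0$, and $\eta(p^*)\ne0$;
\item[(ii)] the restriction of $E$ to $\{\lambda_0=0\}\subseteq\mathcal P$ has injective differential at $p^*$;
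\item[(iii)] $E$ has finitely many zeros, and none has $x_0=0$.
\end{itemize}
\end{lem}

\begin{proof}
We take $G$ generic in the affine space
\[
\mathcal G=\{G:\ G(0)=X^q,\ \nabla G(0)^*[\Lm^q]=0\},
\]
and then $f$ generic.

(i) The point $p^*$ is a zero of $E$. By \eqref{q}, every factor of $\eta(p^*)$ equals $1$. The equation $U(X^q,\Lm)=0$ says that $\Lm$ lies in the $\mu$-dimensional space $\bS_{22}$ of matrices supported in the $22$ blocks. Since $\mu\le n$, the map $\pi(\xi)=(\sum_i\xi_i\partial_{x_i}G(0))_{22}$ is onto the orthogonal complement of $\Lm^q$ in $\bS_{22}$. Therefore
\begin{equation}\label{ker}
\Lm\in\bS_{22}\ \text{ and }\ \nabla G(0)^*[\Lm]=0\quad\Longrightarrow\quad\Lm\in\C\Lm^q .
\end{equation}

It remains to show that $G$ and $G^\infty$ are transversal to all orbits on $\C^n\setminus\{0\}$. Suppose $d\ge2$. For $x\ne0$, each of $G(x)$ and $G^\infty(x)$ ranges over all of $\bS$ as $G$ ranges over $\mathcal G$. Indeed, the nonconstant terms of $G_2,\dots,G_s$ can be chosen freely. The linear terms of $G_1$ can then restore the equations of $\mathcal G$, because $q_1\ge1$, and the leading form of $G_1$ is still free. So parametric transversality applies.

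Suppose $d=1$. Then $G=X^q+G^\infty$, where $G^\infty$ is an arbitrary linear map from $\C^n$ to the hyperplane $W=(\Lm^q)^\perp$. This hyperplane is transversal to the orbits outside the subspace
\[
T=\{X:U(X,\Lm^q)=0\}=\{X:X_{12}=0,\ X_{22}=0\},
\]
which contains $X^q$. By \eqref{q2}, $T$ has codimension at least $n$ in $W$. So, on a nonempty Zariski open subset of $\mathcal G$, both $G(x)$ and $G^\infty(x)$ lie outside $T$ for all $x\ne0$. On this subset, the two evaluation maps are submersions into $W\setminus T$, and hence are transversal to the orbits. Parametric transversality applies again.

(ii) Let $(\xi,\Lm')$ solve the linearized equations, and put $\beta(\xi)=(\sum_i\xi_i\partial_{x_i}G(0))_{12}$. By \eqref{dU}, we have $\Lm'_{11}=0$, $\Lm'_{12}=-\beta(\xi)$ and $\pi(\xi)=0$. The other equations read
\[
\mathcal H\xi+\nabla G(0)^*[\Lm']=0,
\]
where $\mathcal H$ is the Hessian of $\tr(G(x)\Lm^q)$ at $0$. Pairing them with $\zeta\in\ker\pi$ gives
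\[
\zeta^T\mathcal H\xi-2\tr\big(\beta(\zeta)\beta(\xi)^T\big)=0 .
\]
This bilinear form is nondegenerate on $\ker\pi$ for generic $G\in\mathcal G$. For $d\ge2$, this is because $\mathcal H$ is arbitrary. For $d=1$, it is because $\beta$ is arbitrary and $\dim\ker\pi=n-\mu+1\le q(m-q)$ by \eqref{q2}. Hence $\xi=0$, and \eqref{ker} gives $\Lm'\in\C\Lm^q$. This is the zero tangent vector of $\mathcal P$.

(iii) By (i), $G^\infty$ is transversal to the orbits. Use $f^\infty$ as the parameter in the proof of Lemma~\ref{lm:strong}. It follows that $E$ has no zero with $x_0=0$. So the zeros of $E$ project to a closed subvariety of $\mathbb P^n$ that misses a hyperplane, which is a finite set.

Each fiber of this projection is a projective linear space. If it has positive dimension, it meets $\{\lambda_0=0\}$, so it lies over $x=0$. Over $x=0$, a zero other than $p^*$ would give $\nabla f(0)\in\nabla G(0)^*[\bS_{22}]$. This space has dimension $\mu-1<n$, so a generic $f$ avoids it.
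\end{proof}

\subsection{Step 3: proof of Theorem~\ref{th:low}}
For generic data, put $R=\sum_pc_pz(p)$. By Lemma~\ref{lm:EJ}, $R$ is the sum of the residues of
\[
\Omega=\frac{z\,\eta\;dx\,d\Lm}{E_1\cdots E_N}
\]
at the zeros of $E$. Let generic data tend to the data of Lemma~\ref{lm:deg}. We claim that $|R|\to\infty$.

Since $\mathcal P$ is compact, the zeros of $E$ approach the finitely many zeros of the limit system. Those other than $p^*$ lie in the affine chart. The sums of the residues near them stay bounded, by continuity.

Near $p^*$, normalize $x_0=z=1$ and use coordinates $(t,w)$ with $t=\lambda_0$. The coordinate $z$ of the affine chart is the rational function $zx_0^{d-e}/\lambda_0$ on $\mathcal P$, which now equals $1/t$. Hence
\[
\Omega=\frac{a\;dt\,dw}{t\,E_1\cdots E_N},
\]
where $a$ is holomorphic in $(t,w)$ and in the data. In the limit, $a(p^*)\ne0$ because $\eta(p^*)\ne0$.

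By Lemma~\ref{lm:deg}(ii), some $N-1$ of the $E_i$ have invertible Jacobian in $w$ at $p^*$. They define a curve parametrized by $t$, which depends holomorphically on the data. Let $\psi(t)$ be the restriction of the remaining $E_i$ to this curve. For the limit data, $0$ is an isolated zero of $\psi$, by Lemma~\ref{lm:deg}(iii). For generic data, $\psi(0)\ne0$, by strong regularity.

Take the $N-1$ equations as coordinates in place of $w$. The residues of $\Omega$ near $p^*$ become those of $b(t)\,dt/(t\psi(t))$ at the zeros of $\psi$. Here $b$ is holomorphic, and $b(0)\ne0$ in the limit. For a small fixed $\epsilon>0$, their sum is
\[
\frac1{2\pi\sqrt{-1}}\oint_{|t|=\epsilon}\frac{b(t)\,dt}{t\,\psi(t)}\ -\ \frac{b(0)}{\psi(0)} .
\]
The integral stays bounded, while $\psi(0)\to0$. This proves the claim.

The generic data with $R=0$ form a constructible set. By the claim, this set misses a nonempty Euclidean open set, so it lies in a proper subvariety. Thus $R\ne0$ for generic data.

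If a polynomial $u(x)$ of degree at most $\ell^-+e-2$ agreed with $z$ at all critical pairs, Lemma~\ref{lm:EJ} would give $R=0$. Hence $\theta(f,G)\ge\ell^-+e-1$, and $\ell(G)\ge\ell^-$ by \eqref{thl}. This proves (i).

For (ii), multiply $\Theta-\Lm$ by a common denominator, and by a nonzero polynomial in the data that vanishes on the exceptional data. The product vanishes at all tuples formed by real data and a KKT pair. By Lemma~\ref{lm:simple}, it vanishes at all tuples formed by complex data and a critical pair. So $\Theta(x)=\Lm$ at every critical pair of generic data, and (i) applies. \qed

\section{Large matrices in few variables}\label{sc:few}

This section proves Proposition~\ref{pr:few}. Let $S=\C[x_0,\dots,x_n]$, let $\mm$ be its irrelevant ideal, and write $G$ for $G^h$. Let $B$ be the quotient of the free $S$-module on the entries of $\Lm$, now placed in degree $0$, by all entries of $G\Lm$. Let $\bar M$ be the quotient of $B$ by the entries of $\nabla G^*[\Lm]$.

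By regularity, $\bar M$ has finite length. If it vanishes in all degrees greater than $\tau$, the proof of Theorem~\ref{th:up} gives, after taking real parts,
\begin{equation}\label{tau}
\ell(G)\le\max\{\tau+2-d,\ 0\}.
\end{equation}

Suppose $G(\xi)$ has corank $q$ at a point $\xi\ne0$. By regularity, the restrictions of the forms $\partial_{x_i}G(\xi)$, $1\le i\le n$, span all quadratic forms on $\ker G(\xi)$. Hence $\Dt(q)\le n$. Near $\xi$, a Schur complement makes $G$ congruent to the direct sum of an invertible block and a $q$-by-$q$ block whose $\Dt(q)$ entries are part of a coordinate system.

\subsection{Linear growth in the matrix size}
Fix $\xi\ne0$. After a constant congruence, $G(\xi)=\diag(I_{m-q},0)$. For this splitting, put
\[
\delta=\det G_{11},\qquad V=\begin{bmatrix}-\adj(G_{11})\,G_{12}\\ \delta I_q\end{bmatrix}.
\]
The relations $G\Lm=0$ and the symmetry of $\Lm$ give $\delta^2\Lm=V\Lm_{22}V^T$ in $\bar M$. So the entries of $\Lm_{22}$ satisfy the $n$ relations
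\[
\tr\big(V^T(\partial_{x_i}G)V\,\Lm_{22}\big)=0 .
\]
Their coefficient matrix has entries of degree at most $2md$, and it has full column rank at $\xi$. Multiply $\delta^2$ by a maximal minor that is nonzero at $\xi$, or by $1$ if $q=0$. This gives a form of degree at most $g=2md(n+1)$ that annihilates $\bar M$ and does not vanish at $\xi$.

So the forms of degree $g$ in the annihilator of $\bar M$ have no common zero in $\mathbb P^n$. Some $n+1$ of them form a regular sequence. Hence $\bar M$ vanishes in all degrees greater than $(n+1)(g-1)$, and \eqref{tau} gives $\ell(G)\le2md(n+1)^2$.

\subsection{At most three variables}
Let $n\le3$. Theorem~\ref{th:up} covers $m=1$, so assume $m\ge2$. Identify the free module on the entries of $\Lm$ with the symmetric matrices over $S$. Then $B$ is the cokernel at the right end of the complex
\[
0\to S(-2d)^{\binom m2}\xrightarrow{\ C\,\mapsto\,GC\ }S(-d)^{m^2}\xrightarrow{\ A\,\mapsto\,AG+GA^T\ }S^{\Dt(m)},
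\]
where $C$ is skew-symmetric. The right map is surjective where $\det G\ne0$. The left map is injective where $G$ has corank at most one, which holds outside codimension two. By the Buchsbaum--Eisenbud criterion \cite[Theorem~20.9]{Eis}, the complex is a resolution of $B$. Thus $B$ has depth at least $n-1$. Its $\mm$-torsion $H^0_\mm(B)$ is zero for $n\ge2$, and lies in degrees at most $2d-2$ for $n=1$.

Put $\phi=\det G$ and $J=(\phi,\partial_{x_1}\phi,\dots,\partial_{x_n}\phi)$. Let $I$ be the ideal of the entries of $\adj G$. The substitution $\Lm=\adj G$ defines a surjection $B\to I/(\phi)$. It raises degrees by $(m-1)d$ and sends $\nabla G^*[\Lm]$ to $\nabla\phi$.

This surjection is an isomorphism at every $\xi\ne0$. By the local form of $G$, it suffices to check this for a symmetric matrix of coordinates of size $q\le2$. The cases $q\le1$ are clear. For $q=2$, the two off-diagonal entries of $G\Lm$ and the difference of its diagonal entries are the three Koszul relations on the generators of $I$. A diagonal entry maps to $\phi$.

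So $\bar M$ maps onto $I/J$, and the kernel is a subquotient of $H^0_\mm(B)$. In particular, $I/J$ has finite length. Let
\[
\omega=(n+1)md-2n-1,
\]
which is the sum of the degrees of the generators of $J$, minus $n+1$.

If $n\le2$, corank two does not occur. So $I$ and $J$ have no zeros in $\mathbb P^n$, and $S/J$ is a complete intersection with top degree $\omega$. We can take $\tau=\omega-(m-1)d$; for $n=1$ this is $md+d-3\ge2d-2$. By \eqref{tau}, $\ell(G)\le md-1$ for $n=1$, and $\ell(G)\le2md-3$ for $n=2$.

If $n=3$, then $J$ has four generators and finitely many zeros in $\mathbb P^3$. For such an ideal, the parts of $H^0_\mm(S/J)$ in degrees $t$ and $\omega-t$ are dual \cite[Theorem~3.2]{Ser14}. Since $I/(\phi)\cong B$ has depth at least two, so does $I$. Hence $I$ is saturated and $H^0_\mm(S/J)=I/J$. This module vanishes below degree $(m-1)d$, so it vanishes above degree $\omega-(m-1)d$. We can take $\tau=\omega-2(m-1)d$, which gives $\ell(G)\le2md+d-5$.

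These three bounds equal $\ell^-$, since $r=1$ for $n=1$ and $r=2$ for $n=2,3$. \qed

\section{Conclusions and discussions}\label{sc:con}

We determined the minimal degree of Lagrange multiplier expressions for generic nonlinear scalar constraints. We did the same for the left inverse $L$ of a generic matrix constraint when $n>\binom m2$ or $n\le3$, which includes all matrices of size at most three. For every regular problem with a minimizer, we gave an explicit order at which the strengthened hierarchy is tight and yields minimizers.

The exact degree is not determined for $4\le n\le\binom m2$. In this range, \eqref{formula} and Proposition~\ref{pr:few} show that it grows linearly in $m$ when $n$ and $d$ are fixed. We conjecture that \eqref{formula} is always an equality.

The lower bounds concern generic data. They show that polynomial multiplier expressions of much lower degree must rely on special structure in the constraints. It would be useful to know how sparsity or symmetry changes \eqref{formula} and \eqref{rho}.

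\begin{thebibliography}{99}

\bibitem{BC12} E.~Bagno and Y.~Cherniavsky, \emph{Congruence $B$-orbits and the Bruhat poset of involutions of the symmetric group}, Discrete Math. 312 (2012).

\bibitem{Bar93} A.~Barvinok, \emph{Feasibility testing for systems of real quadratic equations}, Discrete Comput. Geom. 10 (1993).

\bibitem{Bro87} W.~D.~Brownawell, \emph{Bounds for the degrees in the Nullstellensatz}, Ann. of Math. 126 (1987).

\bibitem{Cox96} D.~Cox, \emph{Toric residues}, Ark. Mat. 34 (1996).

\bibitem{CF05} R.~Curto and L.~Fialkow, \emph{Truncated $K$-moment problems in several variables}, J. Operator Theory 54 (2005).

\bibitem{DP15} J.~Damon and B.~Pike, \emph{Solvable groups, free divisors and nonisolated matrix singularities I: Towers of free divisors}, Ann. Inst. Fourier 65 (2015).

\bibitem{Eis} D.~Eisenbud, \emph{Commutative Algebra with a View Toward Algebraic Geometry}, Springer, 1995.

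\bibitem{GH} P.~Griffiths and J.~Harris, \emph{Principles of Algebraic Geometry}, Wiley, 1978.

\bibitem{HL06} D.~Henrion and J.~B.~Lasserre, \emph{Convergent relaxations of polynomial matrix inequalities and static output feedback}, IEEE Trans. Automat. Control 51 (2006).

\bibitem{HQ} Z.~Hua and Z.~Qu, \emph{Exactness and effective degree bound of Lasserre's relaxation for polynomial optimization over finite variety}, arXiv:2110.13766.

\bibitem{HNWX} L.~Huang, J.~Nie, J.~Wang and L.~Xie, \emph{Lagrange multiplier expressions for matrix polynomial optimization and tight relaxations}, arXiv:2506.12579.

\bibitem{Las01} J.~B.~Lasserre, \emph{Global optimization with polynomials and the problem of moments}, SIAM J. Optim. 11 (2001).

\bibitem{Lau07} M.~Laurent, \emph{Semidefinite representations for finite varieties}, Math. Program. 109 (2007).

\bibitem{Mai} N.~H.~A.~Mai, \emph{Complexity for exact polynomial optimization strengthened with Fritz John conditions}, arXiv:2205.11797.

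\bibitem{Nie19} J.~Nie, \emph{Tight relaxations for polynomial optimization and Lagrange multiplier expressions}, Math. Program. 178 (2019).

\bibitem{NDS06} J.~Nie, J.~Demmel and B.~Sturmfels, \emph{Minimizing polynomials via sum of squares over the gradient ideal}, Math. Program. 106 (2006).

\bibitem{SH06} C.~Scherer and C.~Hol, \emph{Matrix sum-of-squares relaxations for robust semi-definite programs}, Math. Program. 107 (2006).

\bibitem{Ser14} E.~Sernesi, \emph{The local cohomology of the Jacobian ring}, Doc. Math. 19 (2014); arXiv:1306.3736.

\bibitem{Spa14} P.-J.~Spaenlehauer, \emph{On the complexity of computing critical points with Gr\"obner bases}, SIAM J. Optim. 24 (2014).

\end{thebibliography}

\end{document}
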